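\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}

\title{Symmetric Submodular Functions: Greedy Orderings and Cardinality Constraints\\ \vspace{0.1in} A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}
Symmetric submodular functions generalize the cut functions of undirected
graphs, and many questions about cuts make sense for the whole class. One
such question asks for a nonempty set of at most $k$ elements with the least
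possible value. Dughmi \cite{dughmi} gave a polynomial-time
$2$-approximation algorithm for this problem by rounding a convex
relaxation. Later algorithms are combinatorial and exact. They repeatedly
order the ground set and merge the last two elements, using either a weighted
ordering rule or special treatment of the sets that grow too large. The aim
of this note is to show that Dughmi's theorem needs none of these devices.
The plainest greedy rule, run with no regard for the constraint, passes
through a $2$-approximate solution, and one telescoping sum proves it.

\paragraph{Contributions}
We give a self-contained proof of the theorem of \cite[Section 4.3]{dughmi}.
It consists of Lemma \ref{lem:greedy} and two paragraphs in Section
\ref{sec:alg}, and uses only the definitions. The greedy rule, its use for
unconstrained minimization, and essentially the statement of Lemma
\ref{lem:greedy} are due to Iwata and Konno \cite{ik}. We add two things: a
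direct proof of their inequality, with no induction, case analysis or
auxiliary function, and the observation that their unconstrained procedure
already gives a $2$-approximation for every $k$ at once. Section
\ref{sec:cardinality} compares this with the earlier proofs. Section
\ref{sec:exact}, which the proof does not need, recovers the known fact that
the problem can be solved exactly.

\section{Preliminaries}
Throughout, $X$ is a ground set of $n$ elements, and $\overline{S}$ denotes
$X \sm S$.

\begin{definition}\label{def:submod}
  A function $f:2^X \to \RR$ is \emph{submodular} if
  $f(S \cap T) + f(S \cup T) \leq f(S) + f(T)$ for all $S,T \sse X$. It is
  \emph{symmetric} if $f(S) = f(\overline{S})$ for all $S$, and
  \emph{nonnegative} if $f(S) \geq 0$ for all $S$.
\end{definition}

Taking $S = A \cup B$ and $T = W$ gives the familiar law of diminishing
returns:
\begin{equation}\label{eq:dim}
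  f(A \cup B) - f(A) \geq f(W \cup B) - f(W)
  \qquad \text{whenever $A \sse W$ and $B \cap W = \emptyset$.}
\end{equation}
We do not assume $f(\emptyset) = 0$. Algorithms see $f$ through a
\emph{value oracle}, which returns $f(S)$ when given $S$.

\section{Greedy Orderings and Cuts}
\subsection{Defining Greedy Orderings}
Suppose $X$ is partitioned into nonempty sets, which we call \emph{blocks}.
We grow a set from $\emptyset$ to $X$ one block at a time, always adding a
block that makes the new value of $f$ smallest. Iwata and Konno call the
result a minimum capacity ordering.

\begin{definition}(\cite{ik})\label{def:greedy}
  Given an ordering $B_1,\ldots,B_m$ of the blocks, write $W_0 = \emptyset$
  and $W_j = B_1 \cup \cdots \cup B_j$. The ordering is \emph{greedy} for $f$
  if
  \begin{equation}\label{eq:greedy}
    f(W_j \cup B_i) \geq f(W_{j+1}) \qquad \text{for all $0 \leq j < i \leq m$.}
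  \end{equation}
\end{definition}

\subsection{Cuts that Separate the Last Two Blocks}
Let $S$ be a union of blocks, and call $S$ and $\overline{S}$ the two
\emph{sides}. Imagine assembling each side on its own, taking its blocks in
the greedy order. Suppose $B_i$ comes right after $B_j$ on its side. The
greedy rule could also have taken $B_i$ right after $B_j$, and by diminishing
returns it would have paid no more than that side pays. So the cost of $B_i$
to its side covers the greedy step that follows $B_j$. If the two sides end
in $B_{m-1}$ and $B_m$, then every earlier block has a successor on its side,
and the greedy step following it is covered exactly once. This is the whole
idea of the next lemma.

\begin{lemma}(cf.\ \cite[Lemma 1]{ik})\label{lem:greedy}
  Let $B_1,\ldots,B_m$ be a greedy ordering for a submodular function $f$,
  with $m \geq 2$. Let $S$ be a union of blocks containing exactly one of
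  $B_{m-1}$ and $B_m$, and let $B_a$ be the first block in $S$. Then
  \[ f(B_a) + f(W_{m-1}) \leq f(S) + f(\overline{S}). \]
\end{lemma}
\begin{proof}
  For $i \neq a$, let $A_i$ be the union of the blocks that precede $B_i$ on
  its own side, and let $p(i)$ be the index of the last of them. For the
  first block of $\overline{S}$ we take $A_i = \emptyset$ and $p(i) = 0$.
  Since $A_i \sse W_{p(i)}$ and $p(i) < i$, inequalities \eqref{eq:dim} and
  \eqref{eq:greedy} give
  \[ f(A_i \cup B_i) - f(A_i)
     \;\geq\; f(W_{p(i)} \cup B_i) - f(W_{p(i)})
     \;\geq\; f(W_{p(i)+1}) - f(W_{p(i)}). \]
  The $m-1$ numbers $p(i)$ are distinct, and none equals $m-1$ because
  $B_{m-1}$ and $B_m$ lie on different sides. Hence they are
  $0,1,\ldots,m-2$ in some order. Now sum over $i \neq a$. The leftmost terms
  telescope along $S$ and along $\overline{S}$, and the rightmost terms
  telescope along the sets $W_j$, leaving
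  \[ \big(f(S) - f(B_a)\big) + \big(f(\overline{S}) - f(\emptyset)\big)
     \;\geq\; f(W_{m-1}) - f(\emptyset). \qedhere \]
\end{proof}

Iwata and Konno state the inequality with the cheapest block of $S$ in place
of the first. They prove it by induction on the ground set, passing to a
contracted function and distinguishing which side holds the first element.
The argument closest to ours is that of Xu \cite[Lemma 3.1]{xu}, for the
different ordering of Queyranne \cite{queyranne}. Xu also weights each
element by an increment at the following step, obtains by induction an
additive lower bound for each side, and adds the two bounds.

\section{Algorithmic Consequences}
\subsection{Minimization Under a Cardinality Constraint}
\label{sec:cardinality}
We are given a nonnegative, symmetric, submodular function $f$ and an integer
$k$ with $0 < k < n$. A set $S$ is \emph{feasible} if $1 \leq |S| \leq k$,
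and $OPT$ is the least value of a feasible set. This is the setting of
\cite{dughmi}. A lower bound on the cardinality of a proper subset reduces to
it by complementation.

We know of three earlier approaches. Dughmi \cite{dughmi} minimizes the
Lov\'asz extension subject to a budget, extracts a set of at most $2k$
elements by averaging, and splits that set using general submodular
minimization.

Goemans and Soto \cite{gs} solve the problem exactly, over any downward
closed family, building on the order-and-merge method of Nagamochi and
Ibaraki \cite{ni} and Queyranne \cite{queyranne}. They rely on Queyranne's
pendant pair theorem, and they collect infeasible blocks in a root that must
begin every later ordering. Fox and Woodruff \cite{fw} recently carried this
out with greedy orderings. Their proof has three layers: the inequality of
Iwata and Konno, a rooted version of it obtained by adding a modular function
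to $f$, and the analysis of the scheme that maintains the root.

Finally, Nagamochi \cite{nagamochi} lists all \emph{extreme} sets, those
strictly cheaper than each of their nonempty proper subsets, and every
minimal optimal solution is among them. This rests on his flat pair theorem.
The shortest earlier proof of that theorem known to us \cite{ik} again
combines the inductive inequality with a modular correction.

Of all these ingredients we keep only the inequality, which is now a single
sum, and the merging loop. There is no relaxation, root or modular
correction, and $k$ is not consulted until the output is chosen.

\subsubsection{A 2-approximation by merging}\label{sec:alg}

\begin{algorithm}[H]
\caption{Greedy merging.}
\label{alg:merge}
\begin{algorithmic}[1]
  \REQUIRE A value oracle for a nonnegative, symmetric, submodular $f$, and
  an integer $0 < k < n$.
  \ENSURE A feasible set of value at most $2\,OPT$.
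  \STATE Let $\PP$ be the partition of $X$ into singletons, and let
  $\CC := \PP$.
  \WHILE{$\PP$ has at least two blocks}
  \STATE Compute a greedy ordering $B_1,\ldots,B_m$ of $\PP$.
  \STATE Replace $B_{m-1}$ and $B_m$ in $\PP$ by their union, and add this
  union to $\CC$.
  \ENDWHILE
  \RETURN a set of least value among the members of $\CC$ of size at most $k$.
\end{algorithmic}
\end{algorithm}

We first bound the running time. There are $n-1$ iterations. Each builds its
ordering by at most $n$ scans of at most $n$ blocks, and the last line
examines $2n-1$ sets. The algorithm therefore makes $O(n^3)$ value queries
and runs in polynomial time.

For correctness, let $S$ be an optimal solution, so that
$\emptyset \neq S \neq X$. At the start $S$ is a union of blocks. At the end,
when $X$ is the only block, it is not. In the iteration that destroys this
property, $S$ contains exactly one of the merged blocks $B_{m-1}$ and $B_m$.
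Let $B_a$ be the first block in $S$ in that iteration. By nonnegativity,
Lemma \ref{lem:greedy} and symmetry, in that order,
\[ f(B_a) \;\leq\; f(B_a) + f(W_{m-1}) \;\leq\; f(S) + f(\overline{S})
   \;=\; 2\,OPT. \]
Like every block, $B_a$ belongs to $\CC$, and $|B_a| \leq |S| \leq k$. So the
set returned, which is nonempty and has size at most $k$, has value at most
$f(B_a)$. We have proved the following.

\begin{theorem}(\cite{dughmi})\label{thm:main}
  In the value oracle model, the minimum of a nonnegative, symmetric,
  submodular function over nonempty sets of size at most $k$ can be
  approximated within a factor of $2$ in deterministic polynomial time.
  Algorithm \ref{alg:merge} finds such a set with $O(n^3)$ queries.
\end{theorem}

\subsection{Exact Minimization}\label{sec:exact}
Since \cite{gs,fw,nagamochi} find an exact optimum, we record two short ways
of doing the same. Neither uses nonnegativity.

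\subsubsection{Changing the greedy rule}
Lemma \ref{lem:greedy} also yields the exact result, once we restore the
modular correction of \cite[Section 5]{ik}. The resulting rule is Nagamochi's
minimum degree ordering.

\begin{prop}(cf.\ \cite{nagamochi,ik})
  If line 3 of Algorithm \ref{alg:merge} instead chooses each $B_{j+1}$ to
  minimize $f(W_j \cup B) + f(B)$ over the remaining blocks $B$, then the
  algorithm returns an optimal solution.
\end{prop}
\begin{proof}
  Choose $S$, the iteration and $B_a$ as before. Give each element of a block
  $B$ the weight $f(B)/|B|$, and let $w(A)$ be the total weight of a set $A$.
  The ordering is greedy for the submodular function $f + w$, so Lemma
  \ref{lem:greedy} gives
  \[ 2f(B_a) + f(W_{m-1}) + w(X) - f(B_m) \leq f(S) + f(\overline{S}) + w(X). \]
  By symmetry $f(W_{m-1}) = f(B_m)$ and $f(\overline{S}) = f(S)$. Hence
  $f(B_a) \leq f(S)$.
\end{proof}

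\subsubsection{Using submodular minimization}
A reader willing to use general submodular minimization, as \cite{dughmi}
does, can avoid orderings and merging altogether. For $u \neq v$, let
$\lambda(u,v)$ be the least value of a set containing $u$ but not $v$. A
rational-valued submodular function given by a value oracle can be minimized
in polynomial time \cite{gls}. Applying this to $A \mapsto f(A \cup \set{u})$
on $X \sm \set{u,v}$ computes $\lambda(u,v)$. By the next proposition, it
then suffices to return the best feasible set among $n(n-1)$ candidates. For
graphs, the underlying link between extreme sets and pairwise connectivity is
known \cite{ngm,clp}, and the uncrossing below is of the same kind.

\begin{prop}
  For some $u \neq z$, the set
  $C = \set{u} \cup \set{v \neq u : \lambda(u,v) > \lambda(u,z)}$ is an
  optimal solution.
\end{prop}
\begin{proof}
  Let $S$ be an inclusion-minimal optimal solution. Take any $u \in S$, and
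  take $z \notin S$ maximizing $\lambda(u,z)$. Then $C \sse S$. Conversely,
  let $v \in S \sm \set{u}$. By symmetry, some set $T$ of value
  $\lambda(u,v)$ contains exactly one of $u,v$ and avoids $z$. Since
  $S \cap T$ is a nonempty proper subset of $S$, we have
  $f(S \cap T) > f(S)$. Submodularity now gives
  $\lambda(u,z) \leq f(S \cup T) < f(T) = \lambda(u,v)$, so $v \in C$.
\end{proof}

\paragraph{Conclusion}
We derived Dughmi's theorem by charging the steps of a greedy ordering to the
two sides of an optimal cut. The factor $2$ counts these two sides. The
constraint entered only through the fact that a nonempty subset of a feasible
set is feasible. Thus the same $2n-1$ sets contain a $2$-approximate solution
for every downward closed constraint simultaneously.

\end{document}
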